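# Exact eigenvalue counts for constraint preconditioners, and the effect of the choice of basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar, Gould and Wathen bounded the number of distinct eigenvalues left by a constraint preconditioner that reproduces certain blocks of the Hessian, and asked how far their bounds can be lowered by the choice of a basis of the constraint matrix. We replace the bounds by an exact formula. The constraint matrix is any matrix of full row rank, the preconditioner is positive definite on its null-space, and each Hessian entry is either fixed or an independent parameter. The formula is an upper bound for all admissible parameter values and an equality for almost all of them.

We then determine the largest possible effect of the basis on these generic counts, for sparsity patterns that include the diagonal. For the three block preconditioners in question, a change of basis alters the number of non-unit eigenvalues by at most a factor of three, by an unbounded factor, and by at most a factor of two, respectively. Both constants are attained. Finding the best basis is NP-hard in each case. If the Small Set Expansion Hypothesis holds and NP ⊄ BPP, then for diagonal Hessians no efficient selection rule has a better constant approximation ratio than an arbitrary choice.

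## 1 Introduction

Let $A$ be a real $m$ by $n$ matrix of rank $m$, where $0<m<n$, and let $H$ and $G$ be real symmetric matrices of order $n$. We study the saddle-point matrix and its constraint preconditioner,

$$K_H=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\quad\text{and}\quad K_G=\begin{pmatrix}G&A^T\\A&0\end{pmatrix}.\tag{1.1}$$

The number of distinct eigenvalues of $K_G^{-1}K_H$ limits the number of projected conjugate-gradient iterations in exact arithmetic. Keller, Gould and Wathen [11] bounded this number by $n-m+1$. Dollar, Gould and Wathen [6, Thms. 2.3–2.5] obtained smaller bounds when $G$ copies blocks of $H$. The blocks are determined by a nonsingular $m$ by $m$ sub-matrix $A_1$ of $A$, and the gain available from choosing $A_1$ well is left open in [6, §5]. Later work treats regularized systems [5] and singular $G$ [13].

In Section 2 we find the best possible bound for each $A$ and each pattern of fixed and free entries, and show that it is almost always attained. In Section 3 we turn to the choice of $A_1$. Section 4 compares the new and old bounds on examples, and Section 5 records the limits of our results.

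### Notation

We put $p=n-m$ and $\alpha_+=\max(\alpha,0)$. The columns of the $n$ by $p$ matrix $N$ form a basis of the null-space of $A$, and $z_i^T$ is the $i$-th row of $N$.

For $\mathcal I\subseteq\{1,\dots,n\}$, the matrix $A_{\mathcal I}$ consists of the columns of $A$ indexed by $\mathcal I$, and
$$\operatorname{nul}(\mathcal I)=|\mathcal I|-\operatorname{rank}A_{\mathcal I}.$$
The columns of the $n$ by $\operatorname{nul}(\mathcal I)$ matrix $Z_{\mathcal I}$ form a basis of the null vectors of $A$ that vanish outside $\mathcal I$.

Sets of matrix positions are always symmetric. The pair $(\mathcal I,\mathcal J)$ *avoids* such a set $\mathcal F$ if $(\mathcal I\times\mathcal J)\cap\mathcal F=\emptyset$. We write $E_{ij}=e_ie_j^T+e_je_i^T$, and sums of these matrices run over $i\le j$. "Almost all" means all outside the zero set of a nonzero polynomial.

## 2 Counting the eigenvalues

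### 2.1 General considerations

Our starting point is the following reduction.

**Theorem 2.1.** [11, Thm. 2.1]. *If $N^TGN$ is positive definite, the spectrum of $K_G^{-1}K_H$ consists of $2m$ copies of $1$ together with the $p$ eigenvalues of*
$$N^THNv=\lambda N^TGNv.\tag{2.1}$$

Partition $A=(A_1\;\,A_2)$ with $A_1$ nonsingular, and partition $H$ conformally. The preconditioners analysed in [6, Thms. 2.3–2.5] have, respectively,

$$\text{(a) }G=\begin{pmatrix}0&0\\0&H_{22}\end{pmatrix},\quad
\text{(b) }G=\begin{pmatrix}H_{11}&0\\0&H_{22}\end{pmatrix},\quad
\text{(c) }G=\begin{pmatrix}0&H_{21}^T\\H_{21}&H_{22}\end{pmatrix}.\tag{2.2}$$

The argument there has two steps. First, the number of distinct eigenvalues is at most
$$\operatorname{rank}\big(N^T(H-G)N\big)+1.\tag{2.3}$$
Second, if $r$, $h_1$ and $h_2$ are the ranks of $A_2$, $H_{11}$ and $H_{21}$, then the rank in (2.3) is at most $p$, and at most
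$$\text{(a) }\min(r,h_2)+\min\big(r,h_2+\min(r,h_1)\big),\quad\text{(b) }2\min(r,h_2),\quad\text{(c) }\min(r,h_1).\tag{2.4}$$

The first step ignores repeated non-unit eigenvalues. The second ignores how the entries of $H$ lie relative to the dependencies among the columns of $A$. Section 4 shows that each step can lose a factor proportional to $n$.

### 2.2 Rank considerations

We shall need the least nullity of a reduced matrix with free symmetric entries. The lemma below is modelled on the rank theorems for matrices whose parameters have rank-one coefficients [8, 10, 14, 16]. A formula of similar shape gives the non-commutative rank for skew-symmetric coefficients of rank two [17]. We give a direct proof of the version required here.

**Lemma 2.2.** *Let $B$ be symmetric, let $\mathcal F$ be a set of positions, and let*
$$M(t)=N^T\Big(B+\sum_{(i,j)\in\mathcal F}t_{ij}E_{ij}\Big)N.$$
*The least nullity $\kappa$ of $M(t)$ is attained for almost all $t$, and*
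$$\kappa=\max_{(\mathcal I,\mathcal J)\text{ avoids }\mathcal F}\Big[\operatorname{nul}(\mathcal I)+\operatorname{nul}(\mathcal J)-p-\operatorname{rank}\big(Z_{\mathcal J}^TBZ_{\mathcal I}\big)\Big].\tag{2.5}$$

**Proof.** Restricting one argument of a bilinear form to a subspace of codimension $c$ lowers its rank by at most $c$. If $(\mathcal I,\mathcal J)$ avoids $\mathcal F$, then $Z_{\mathcal J}^TE_{ij}Z_{\mathcal I}=0$ for every $(i,j)\in\mathcal F$. Hence
$$\operatorname{rank}M(t)\le\operatorname{rank}\big(Z_{\mathcal J}^TBZ_{\mathcal I}\big)+2p-\operatorname{nul}(\mathcal I)-\operatorname{nul}(\mathcal J),\tag{2.6}$$
and $\kappa$ is at least the maximum in (2.5). We must construct a pair that gives equality.

Write $\det(\xi I-M(t))=\xi^\kappa g_t(\xi)$, where the coefficients of $g_t$ are polynomials in $t$. As $M(t)$ is symmetric, its nullity is $\kappa$ precisely on the set $\mathcal T=\{t:g_t(0)\ne0\}$. This proves the first assertion. On $\mathcal T$, the orthogonal projector onto $\ker M(t)$ is the rational function
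$$\Pi(t)=g_t(M(t))/g_t(0).$$

For a parameter $t_f=t_{ij}$ we have $\partial M/\partial t_f=a_fb_f^T+b_fa_f^T$, where $a_f,b_f$ are $z_i,z_j$ in either order. Differentiating $M\Pi=0$ and multiplying on the left by $\Pi$ gives
$$(\Pi a_f)(\Pi b_f)^T+(\Pi b_f)(\Pi a_f)^T=0.$$
Since $\|xy^T+yx^T\|_F^2\ge2\|x\|^2\|y\|^2$, the product of the rational functions $\|\Pi a_f\|^2$ and $\|\Pi b_f\|^2$ vanishes on $\mathcal T$. One of them therefore vanishes identically. We order each pair so that $\Pi a_f\equiv0$.

Let $\mathcal K$ be the span of all the spaces $\ker M(t)$ with $t\in\mathcal T$. Every $a_f$ is orthogonal to $\mathcal K$. Call $f$ *active* if $b_f$ is not orthogonal to $\mathcal K$, and let $\mathcal X$ be the span of the $a_f$ with $f$ active. For $x\in\mathcal K$ and any $t,t'$,
$$\big(M(t)-M(t')\big)x=\sum_{f\text{ active}}(t_f-t'_f)(b_f^Tx)\,a_f\in\mathcal X.\tag{2.7}$$
The space $\mathcal K$ is spanned by vectors each of which is annihilated by some $M(t')$. Consequently
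$$M(t)\mathcal K\subseteq\mathcal X\quad\text{for every }t.\tag{2.8}$$

For active $f$ the rational function $\Pi b_f$ is not identically zero. We may thus fix $t\in\mathcal T$ with $\Pi(t)b_f\ne0$ for all active $f$. Given such an $f$, obtain $t'\in\mathcal T$ by adding a small $\sigma\ne0$ to $t_f$, and put $x=\Pi(t')b_f\ne0$. Then $x\in\mathcal K$ and $b_f^Tx=\|x\|^2$, so (2.7) gives
$$0=M(t')x=M(t)x+\sigma\|x\|^2a_f.$$
Hence $M(t)$ maps $\mathcal K$ onto $\mathcal X$. Its kernel lies in $\mathcal K$, and so
$$\dim\mathcal K-\dim\mathcal X=\kappa.\tag{2.9}$$

Now define
$$\mathcal I=\{i:z_i\not\perp\mathcal K\}\quad\text{and}\quad\mathcal J=\{j:z_j\notin\mathcal X\}.$$
If $(i,j)\in\mathcal F$ and $i\in\mathcal I$, the corresponding $f$ must have $b_f=z_i$ and $a_f=z_j$. It is then active, so $j\notin\mathcal J$. Thus $(\mathcal I,\mathcal J)$ avoids $\mathcal F$.

By construction, $N\mathcal K$ lies in the range of $Z_{\mathcal I}$ and $N\mathcal X^\perp$ lies in the range of $Z_{\mathcal J}$. By (2.8) with $t=0$, the form $B$ vanishes on $N\mathcal X^\perp\times N\mathcal K$. Therefore
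$$\operatorname{rank}\big(Z_{\mathcal J}^TBZ_{\mathcal I}\big)\le\big(\operatorname{nul}(\mathcal I)-\dim\mathcal K\big)+\big(\operatorname{nul}(\mathcal J)-p+\dim\mathcal X\big).$$
By (2.9), the bracket in (2.5) is at least $\kappa$ for this pair. □

### 2.3 The exact count

Fix symmetric matrices $H_0$ and $G_0$, and disjoint sets of positions $\mathcal O$ and $\mathcal S$. The free entries of $H$ in $\mathcal O$ are omitted from the preconditioner, while those in $\mathcal S$ are shared with it:
$$H(t)=H_0+\sum_{\mathcal O\cup\mathcal S}t_{ij}E_{ij},\qquad G(t)=G_0+\sum_{\mathcal S}t_{ij}E_{ij}.\tag{2.10}$$
No genericity is required of $A$, $H_0$ or $G_0$.

Put $\mathcal F_1=\mathcal O$, and $\mathcal F_\lambda=\mathcal O\cup\mathcal S$ for real $\lambda\ne1$. Define
$$d(\lambda)=\max_{(\mathcal I,\mathcal J)\text{ avoids }\mathcal F_\lambda}\Big[\operatorname{nul}(\mathcal I)+\operatorname{nul}(\mathcal J)-p-\operatorname{rank}\big(Z_{\mathcal J}^T(H_0-\lambda G_0)Z_{\mathcal I}\big)\Big].\tag{2.11}$$

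**Theorem 2.3.** *Suppose that the set $\Omega$ of those $t$ for which $N^TG(t)N$ is positive definite is nonempty. Then $d(\lambda)=0$ for all but at most $p$ values of $\lambda$. For every $t\in\Omega$, the matrix $K_{G(t)}^{-1}K_{H(t)}$ has at most*
$$k_*=n-m+1-d(1)-\sum_{\lambda\ne1}\big(d(\lambda)-1\big)_+\tag{2.12}$$
*distinct eigenvalues. For almost all $t\in\Omega$ it has exactly $k_*$.*

**Proof.** Write $\hat H=N^THN$ and $\hat G=N^TGN$, and let $\mu_t(\lambda)$ be the nullity of $\hat H(t)-\lambda\hat G(t)$. For $t\in\Omega$ this is the multiplicity of $\lambda$ in (2.1).

In $H(t)-\lambda G(t)$, the parameters in $\mathcal O$ carry the factor $1$ and those in $\mathcal S$ carry the factor $1-\lambda$. Lemma 2.2 therefore shows that, for each fixed $\lambda$,
$$\mu_t(\lambda)\ge d(\lambda)\ge0\ \text{ for all }t,\qquad\mu_t(\lambda)=d(\lambda)\ \text{ for almost all }t.\tag{2.13}$$
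In particular, at most $p$ values of $d$ are nonzero. By Theorem 2.1, the number of distinct eigenvalues of $K_{G(t)}^{-1}K_{H(t)}$ is
$$p+1-\mu_t(1)-\sum_{\lambda\ne1}\big(\mu_t(\lambda)-1\big)_+,\tag{2.14}$$
which is at most $k_*$.

For equality we must exclude multiple eigenvalues that move with $t$. On the open set $\Omega$, the matrix $P=\hat G^{-1}\hat H$ is diagonalizable with real eigenvalues. The Hankel matrix $(\operatorname{tr}P^{i+j})_{0\le i,j<p}$ is the product of their Vandermonde matrix with its transpose, so its rank is the number of distinct eigenvalues. Its entries are rational in $t$. The number of distinct eigenvalues of $P$ thus takes its largest value over $\Omega$ at almost all points of $\Omega$.

Let $t^*$ be such a point, and enclose the distinct eigenvalues of $P(t^*)$ in disjoint discs. For $t$ in a small ball about $t^*$, the total multiplicity in each disc is constant. By maximality, each disc still contains only one distinct eigenvalue. The spectral projectors are contour integrals of the resolvent, so they and the eigenvalues are smooth on the ball. In particular, any eigenvector at any point of the ball extends locally to a smooth eigenvector.

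Let $\lambda(t)$ be one of these eigenvalues, of multiplicity at least two. Differentiate $(\hat H-\lambda\hat G)x=0$ and multiply by $x^T$. This gives, for every eigenvector $x$,
$$\frac{\partial\lambda}{\partial t_{ij}}\,x^T\hat Gx=2\gamma_{ij}\,(z_i^Tx)(z_j^Tx),$$
where $\gamma_{ij}=1$ on $\mathcal O$ and $\gamma_{ij}=1-\lambda$ on $\mathcal S$. The eigenspace has dimension at least two, so it contains some $x\ne0$ with $z_i^Tx=0$. Hence every partial derivative vanishes, and $\lambda(t)$ is a constant $\lambda$ on the ball. Its multiplicity is also constant there, and so equals $d(\lambda)$ by (2.13).

We have shown that $\mu_{t^*}(\lambda)=d(\lambda)$ whenever $\mu_{t^*}(\lambda)\ge2$. For all other $\lambda$, both numbers are at most one. The sums in (2.12) and (2.14) therefore agree at $t^*$. Since also $\mu_t(1)=d(1)$ for almost all $t$, the theorem follows. □

Thus no bound that holds throughout a family (2.10), or even on a subset of $\Omega$ of positive measure, can be smaller than $k_*$.

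The values with $d(\lambda)>0$ resemble the fixed modes of decentralized control [2]. The simplicity of the moving eigenvalues has a counterpart in the theory of generic low-rank perturbations of pencils [4]. There the directions of perturbation are generic, whereas here they are dictated by $A$ and the pattern.

The maximum in (2.11) need not be found by enumeration. Inequality (2.6) remains true when the entries $(i,j)$ and $(j,i)$ vary independently. Hence $d(\lambda)$ is also the least nullity of
$$N^T(H_0-\lambda G_0)N+\sum s_{ij}z_iz_j^T,$$
with the sum over all ordered pairs in $\mathcal F_\lambda$. The largest rank of a fixed matrix plus free multiples of rank-one matrices can be found deterministically in polynomially many field operations [10, Thm. 1.1]. Only the eigenvalues of (2.1) at one point of $\Omega$ need be tried as values of $\lambda$.

### 2.4 Reproducing an arbitrary part of $H$

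When $G$ differs from $H$ only in free entries, the count depends on nothing but ranks of sets of columns of $A$.

**Theorem 2.4.** *Suppose that $H_0=G_0$ and $\Omega\ne\emptyset$, and let*
$$\tau=\min_{(\mathcal I,\mathcal J)\text{ avoids }\mathcal O}\big[\,2(n-m)-\operatorname{nul}(\mathcal I)-\operatorname{nul}(\mathcal J)\,\big].\tag{2.15}$$
*Then $K_{G(t)}^{-1}K_{H(t)}$ has at most $\tau+1$ distinct eigenvalues for every $t\in\Omega$. For almost all $t\in\Omega$ it has exactly $\tau$ non-unit eigenvalues, and these are simple.*

**Proof.** Take any point of $\Omega$ and set its parameters in $\mathcal O$ to zero. The new point lies in $\Omega$ and has $H=G$. By (2.13), $d(\lambda)=0$ for $\lambda\ne1$. For $\lambda=1$ the rank term in (2.11) vanishes, so $d(1)=p-\tau$. Now apply Theorem 2.3 and (2.13). □

By Lemma 2.2, we also have
$$\tau=\max\{\operatorname{rank}(N^T\Delta N):\Delta=\Delta^T\text{ is supported on }\mathcal O\}.\tag{2.16}$$

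In words, every rectangular sub-matrix of $H$ that $G$ reproduces supplies a bound, and the best rectangle gives the generic count. Let $\mathcal C$ index the columns of $A_2$ and let $\mathcal A=\{1,\dots,n\}$. The pair $(\emptyset,\mathcal A)$ gives the bound of [11]. The pair $(\mathcal C,\mathcal C)$ gives $\tau\le2\operatorname{rank}A_2$ in case (a) of (2.2), and $(\mathcal C,\mathcal A)$ gives $\tau\le\operatorname{rank}A_2$ in case (c).

### 2.5 Regularized systems

The results extend to the setting of [5], where both zero blocks in (1.1) are replaced by $-D$, with $D$ fixed and positive semi-definite. After an orthogonal transformation of the constraints, $D=\operatorname{diag}(D_1,0)$ with $D_1$ positive definite of order $\ell$. Let $A'$ and $A''$ be the corresponding row blocks of $A$.

Eliminating the block $-(1-\lambda)D_1$ shows that $\det(K_H-\lambda K_G)$ is a nonzero constant times $(1-\lambda)^\ell$ times the unregularized determinant for
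$$H+A'^TD_1^{-1}A',\qquad G+A'^TD_1^{-1}A',\qquad A''.$$
Theorems 2.3 and 2.4 therefore apply once $A$ is replaced by $A''$ and $A'^TD_1^{-1}A'$ is added to both $H_0$ and $G_0$. If $A''$ has no rows we take $N=I$, and the factor $(1-\lambda)^\ell$ supplies the unit eigenvalue.

## 3 The choice of basis

### 3.1 Structural considerations

A *basis* is a set $\mathcal B$ of $m$ indices for which $A_1=A_{\mathcal B}$ is nonsingular. Let $r(\mathcal B)$ be the rank of the matrix $A_2$ of non-basic columns.

Throughout this section, $H$ ranges over the symmetric matrices supported on a pattern $\mathcal H$ that **contains the diagonal**. The pattern of any positive-definite matrix has this property. Choices (a), (b) and (c) in (2.2) omit the positions of $\mathcal H$ that have at least one, exactly one, and both indices in $\mathcal B$, respectively. Denote the resulting values of (2.15) by $\tau_a(\mathcal B)$, $\tau_b(\mathcal B)$ and $\tau_c(\mathcal B)$. By Theorem 2.4, these are the numbers of non-unit eigenvalues for almost all $H$ for which $N^TGN$ is positive definite.

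**Theorem 3.1.** *Suppose that $\mathcal H$ contains the diagonal. Then $\tau_c(\mathcal B)=r(\mathcal B)$, and any two bases satisfy*
$$\tau_a(\mathcal B)\le3\,\tau_a(\mathcal B')\quad\text{and}\quad\tau_c(\mathcal B)\le2\,\tau_c(\mathcal B').$$
*For every $q\ge1$ there is an example with $n=5q$ and $m=2q$ in which $(\tau_a,\tau_b,\tau_c)$ equals $(3q,3q,2q)$ for one basis and $(q,0,q)$ for another.*

**Proof.** The rank of a set of rows of $N$ does not depend on which null-space basis is used. One such basis has $R=-A_1^{-1}A_2$ in the rows $\mathcal B$ and the identity in the others. The rows $\mathcal B$ of $N$ thus have rank $r(\mathcal B)$.

In case (c), the matrices in (2.16) have the form $R^T\Delta_{11}R$, and $\Delta_{11}=I$ is allowed. Hence
$$\tau_a(\mathcal B)\ge\tau_c(\mathcal B)=r(\mathcal B).\tag{3.1}$$

Let $\mathcal D=\mathcal B\setminus\mathcal B'$. The columns $\mathcal D$ of $A$ are independent and are non-basic for $\mathcal B'$, so $|\mathcal D|\le r(\mathcal B')$. Since $\mathcal B\subseteq\mathcal B'\cup\mathcal D$, a comparison of rows of $N$ gives
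$$r(\mathcal B)\le r(\mathcal B')+|\mathcal D|\le2r(\mathcal B').$$

In case (a), a position omitted for $\mathcal B$ is either omitted for $\mathcal B'$ or has an index in $\mathcal D$. A matrix supported on $|\mathcal D|$ rows and $|\mathcal D|$ columns has rank at most $2|\mathcal D|$. By (2.16) and (3.1),
$$\tau_a(\mathcal B)\le\tau_a(\mathcal B')+2r(\mathcal B')\le3\tau_a(\mathcal B').$$

For the example, take
$$A=\begin{pmatrix}1&0&1&1&1\\0&1&1&1&1\end{pmatrix},\qquad\mathcal H=\{1,2\}^2\cup\{3,4,5\}^2.$$
On the null-space of $A$ we have $x_1=x_2$, and $x_1,x_3,x_4$ serve as coordinates.

For $\mathcal B'=\{1,2\}$, case (b) omits nothing, while in cases (a) and (c) the omitted quadratic forms are the multiples of $x_1^2$. This gives $(1,0,1)$.

For $\mathcal B=\{1,3\}$ we have $r(\mathcal B)=2$. Cases (a) and (b) both omit the form $x_1x_2+x_3x_4=x_1^2+x_3x_4$, which has rank $3=p$. This gives $(3,3,2)$. Finally, take the direct sum of $q$ copies. □

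The *largest* value of $r(\mathcal B)$ is classical [9, 12], and the inequality $r(\mathcal B)\le2r(\mathcal B')$ can also be deduced from that theory. For preconditioning we want the smallest value, which we consider next.

### 3.2 Finding the best basis

From now on $A$ has integer entries. If $\mathcal H$ is diagonal, as in linear programming, then $\tau_a=\tau_c=r$. Write $r_{\min}=\min_{\mathcal B}r(\mathcal B)$.

**Theorem 3.2.**

*(i) There is a constant $c>1$ for which it is NP-hard to find a basis with $r(\mathcal B)\le c\,r_{\min}$. This holds even if $A$ is a node–arc incidence matrix with one row removed.*

*(ii) It is NP-hard to decide whether some basis has $\tau_b(\mathcal B)=0$. This holds even if $\mathcal H$ consists of $3$ by $3$ diagonal blocks.*

**Proof.** (i) For some $\gamma>0$, it is NP-hard to approximate the size $\beta$ of a minimum vertex cover of a cubic graph $(V,E)$ within a factor $1+\gamma$ [1]. Index the rows of $A$ by $V\cup E$. Each edge $f$ contributes two copies of the column $e_f$. Each vertex $v$ *owns* the column $e_v$ and the columns $e_v-e_f$ for the edges $f$ at $v$.

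Given a basis, let $U$ be the set of vertices that own a non-basic column. At least one copy of each $e_f$ is non-basic, so
$$r(\mathcal B)=|E|+|U|.$$
For an edge $f=uv$, the columns $e_u$, $e_u-e_f$, $e_v$, $e_v-e_f$ are dependent. Hence $U$ is a vertex cover.

Conversely, the columns owned by the vertices outside a cover are independent, because each $e_f$ occurs in at most one of them. They extend to a basis, and so $r_{\min}=|E|+\beta$. Since $|E|\le3\beta$, a basis with $r(\mathcal B)\le(1+\gamma/4)r_{\min}$ yields a cover of size at most $(1+\gamma)\beta$.

(ii) Deciding whether a family of triples contains a partition of its ground set is NP-complete [7]. We may assume that every element lies in some triple, and we list each triple twice. Let $A$ have one row for each element, and a column $e_v$ for each occurrence of an element $v$ in a triple. Let $\mathcal H$ have one dense block for each triple.

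A basis selects one occurrence of each element. Every column of $A$ is repeated, so every $z_i$ is nonzero, and hence every $N^TE_{ij}N$ is nonzero. By (2.16), $\tau_b(\mathcal B)=0$ exactly when no position is omitted. This means that $\mathcal B$ is a union of blocks, that is, a partition into triples. □

### 3.3 The factor two is optimal

By Theorem 3.1, every basis satisfies $r(\mathcal B)\le2r_{\min}$. We now show that no efficient method has a better constant, provided that the Small Set Expansion Hypothesis (SSEH) of [18] holds. We use this unproved hypothesis only through the following result of Manurangsi.

**Theorem 3.3.** [15, Lem. 9]. *Assume SSEH. For every $\delta>0$, given a bipartite graph with $s$ vertices on each side, it is NP-hard to distinguish between these cases:*

- *YES: it has a complete bipartite subgraph with $(\frac12-\delta)s$ vertices on each side;*
- *NO: it has no complete bipartite subgraph with $\delta s$ vertices on each side.*

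Such a subgraph is easily turned into a large set of columns of low rank. The difficulty is to make the remaining columns independent. We do this with a product construction based on the "tribes" function of [3].

**Theorem 3.4.** *Assume SSEH and NP ⊄ BPP, and let $0<\varepsilon<1$. No randomized polynomial-time algorithm finds, for every $A$ and with probability at least $2/3$, a basis with $r(\mathcal B)\le(2-\varepsilon)r_{\min}$.*

**Proof.** Choose $\eta>0$ with $(2-\varepsilon)(\frac12+3\eta)<1-\eta$. From an instance of Theorem 3.3 we shall construct $A$ such that, with probability at least $0.9$,
$$r_{\min}\le(\tfrac12+3\eta)m\ \text{ in the YES case},\qquad r_{\min}\ge(1-\eta)m\ \text{ in the NO case}.\tag{3.2}$$
The supposed algorithm would then distinguish the cases with bounded error. The constants $h$, $l$, $k$ and $\delta$ below depend only on $\eta$. The *density* of a subset is its relative size.

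*Preparation.* For a left vertex $u$ and a right vertex $v$, write $u\to v$ if they are not adjacent. Compute a maximum matching of these arrows. No arrow joins two unmatched vertices, so if at least $\delta s$ vertices on each side are unmatched we may answer YES.

Otherwise, add fewer than $\delta s$ arrows to complete a perfect matching. Use this matching to identify both sides with a single set $V$, so that $v\to v$ for all $v\in V$. The two cases now have the following properties.

- In the NO case, there is an arrow from any set of density at least $\delta$ to any other such set.
- In the YES case, there are sets $Q\subseteq Q^+\subseteq V$, with densities in $[\frac12-2\delta,\frac12+\delta]$, such that every arrow from $Q$ ends in $Q^+$.

For the second property, let $Q$ be the left side of the complete subgraph with the tails of the added arrows removed, and let $Q^+$ be the complement of its right side. The inclusion holds because $v\to v$.

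*Construction.* A *block* is an element of $V^l$. Let $k=\lceil2^l\ln2\rceil>h$, let $W$ be the set of sequences of $k$ blocks, and put $m=|W|=s^{kl}$. For $x,y\in W$, write $x\Rightarrow y$ if $h$ blocks can be deleted from $x$ so that the remaining sequence has an arrow, in every coordinate, to the sequence of the first $k-h$ blocks of $y$.

Let $C$ have rows and columns indexed by $W$. If $x\Rightarrow y$, draw $C_{yx}$ independently and uniformly from $\{1,\dots,16^m\}$. Otherwise set $C_{yx}=0$. The matrix $A=(I\;\,C)$ has polynomial size.

There are at most $4^m$ square sub-matrices of $C$. If the pattern of one contains a perfect matching, its determinant is a nonzero polynomial of degree at most $m$, and vanishes with probability at most $m/16^m$ [19]. For $m\ge3$, all such sub-matrices are therefore nonsingular with probability at least $0.9$. We assume from now on that they are.

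*The NO case.* We claim that, given two subsets of $V^j$ of density at least $j\delta$, some member of the first has arrows in all coordinates to some member of the second. This is true for $j=1$. For $j>1$, the first coordinates whose fibres have density at least $(j-1)\delta$ form a set of density at least $\delta$, for each of the two subsets. Choose an arrow between these sets and apply induction to the two fibres.

Now take any basis. Let its non-basic columns be the columns $S$ of $I$ and the columns $T$ of $C$. Then $|S|+|T|=m$, and
$$r(\mathcal B)=|S|+\operatorname{rank}C[W\setminus S,T].$$
The sub-matrix here is square. A maximum matching in its pattern leaves equally many rows and columns unmatched, and no relation $\Rightarrow$ holds between them. Arrows in all coordinates imply $\Rightarrow$, so by the claim fewer than $kl\delta m$ columns are unmatched. Thus $r(\mathcal B)\ge(1-\eta)m$, provided that $kl\delta\le\eta$.

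*The YES case.* Call a block *good* if it has a coordinate in $Q$, and *fair* if it has a coordinate in $Q^+$. Let $\theta$ and $\theta^+$ be the probabilities that a uniformly random block is not good and not fair, respectively. Consider the following subsets of $W$.

| set | condition | density |
|---|---|---|
| $X_0$ | all blocks are good | $(1-\theta)^k$ |
| $X_1$ | between $1$ and $h$ blocks are not good | $\Pr[1\le\mathrm{Bin}(k,\theta)\le h]$ |
| $Y_0$ | the first $k-h$ blocks are good | $(1-\theta)^{k-h}$ |
| $Y$ | the first $k-h$ blocks are fair | $(1-\theta^+)^{k-h}$ |

We now fix the constants. First choose $h$ so that a Poisson variable of mean $\ln2$ exceeds $h$ with probability less than $\eta/2$. As $l\to\infty$, $\mathrm{Bin}(k,2^{-l})$ converges to this variable. We may therefore choose $l$ so that, when $\theta=\theta^+=2^{-l}$, all four densities differ from $\frac12$ by less than $\eta$. Finally, $\theta$ and $\theta^+$ tend to $2^{-l}$ as $\delta\to0$, uniformly over instances. Choose $\delta\le\eta/(kl)$ so small that the four actual densities lie within $\eta$ of $\frac12$.

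If $x\in X_0$ and $x\Rightarrow y$, then $y\in Y$. The columns $X_0$ of $C$ thus lie in the span of the columns $Y$ of $I$.

Next draw $x$ uniformly from $X_1$. Delete its blocks that are not good, and then delete its earliest good blocks until $h$ blocks have gone. Append $h$ independent uniform blocks, and call the result $y$. Then $x\Rightarrow y$. Conditional on the positions of the blocks of $x$ that are not good, the retained blocks are independent and uniform among good blocks. Hence $y$ is uniform on $Y_0$.

We have obtained a distribution on the related pairs in $X_1\times Y_0$ with uniform marginals. Any one vertex meets these pairs with probability at most $1/\min(|X_1|,|Y_0|)$, so every vertex cover of them has at least $\min(|X_1|,|Y_0|)$ members. By König's theorem there is a matching of that size. Let $X'\subseteq X_1$ be its set of columns. Then $|X'|\ge(\frac12-\eta)m$, and $C[Y,X']$ has full column rank because $Y_0\subseteq Y$.

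It follows that the columns $X'$ of $C$, together with the columns $W\setminus Y$ of $I$, are independent. Extend them to a basis $\mathcal B$. Every non-basic column lies in the span of the columns $Y$ of $I$, with at most $m-|X_0|-|X'|\le2\eta m$ exceptions. Hence
$$r(\mathcal B)\le|Y|+2\eta m\le(\tfrac12+3\eta)m,$$
which proves (3.2). □

## 4 Examples

The comparisons in this section are analytic. We report no new numerical experiments.

Our first example concerns the loss in (2.4). Let $m=2q$ and $n=3q$, let $e\in\mathbb R^q$ be the vector of ones, and take
$$A=(I\;\,{-R}),\qquad R=\begin{pmatrix}ee^T\\I\end{pmatrix},\qquad H_{22}=I.$$
Let the leading $q$ by $q$ block of $H_{11}$ and the first $q$ columns of $H_{21}$ be free, and let the rest of these two matrices be zero. For small values of the free entries, $N^TGN$ is positive definite in all three cases of (2.2).

Almost always, $A_2$, $H_{11}$ and $H_{21}$ all have rank $q$, so (2.4) gives nothing better than $q+1$ distinct eigenvalues. However, the pair $\mathcal I=\mathcal J=\{q+1,\dots,3q\}$ avoids the omitted positions and has $\operatorname{nul}(\mathcal I)=q-1$. Theorem 2.4 gives at most **three** distinct eigenvalues.

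Our second example concerns the loss in (2.3). Let $A=(I\;\,I)$ with $m\ge3$. Let $H$ be the identity plus a free symmetric first row and column, and use choice (a). For small values of the free entries, (2.3) equals $m+1$. For $\mathcal I=\mathcal J=\{2,\dots,2m\}$ we have
$$\operatorname{nul}(\mathcal I)=m-1\quad\text{and}\quad Z_{\mathcal I}^T(I-2G)Z_{\mathcal I}=0.$$
Thus $d(2)\ge m-2$, and Theorem 2.3 gives at most **four** distinct eigenvalues.

The formula also identifies cases in which no improvement exists. Suppose that $\mathcal H$ is dense and every set of $m$ columns of $A$ is a basis. In case (a), a pair avoiding $\mathcal O$ either has an empty member or has both members non-basic. Then (2.15) gives $\tau_a=\min(2m,n-m)$. The dimension-only bound of [6, Thm. 2.3] is therefore almost always attained, for every basis.

Finally, Theorem 3.1 lets one computed rank speak for all bases. Table 2.1 of [6] reports $\operatorname{rank}A_2=2231$ for the problem 80BAU3B. If this numerical rank is exact, no choice of $A_1$ can bring it below $1116$.

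## 5 Comments and conclusions

For families whose entries are either fixed or independently free, and whose preconditioner is positive definite on the null-space of $A$, Theorem 2.3 gives the best possible bound on the number of distinct eigenvalues. For patterns containing the diagonal, Theorem 3.1 gives the largest possible effect of the basis on the generic count, and in this sense answers the question raised in [6, §5].

Three limitations remain. First, equality is generic. If the free entries satisfy further relations, our upper bounds still hold but need not be attained. Second, the counts govern termination in exact arithmetic. They say nothing about conditioning, on which the basis may have a much larger effect. Third, Theorem 3.4 is conditional, and it determines the best approximation ratio only for choice (c) and for choice (a) with a diagonal pattern. For choice (a) with a general pattern containing the diagonal, the same hypotheses place that ratio between two and three, and we do not know its value.
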